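\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{standing}[theorem]{Standing Assumption}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Sharp finite-sample certificates for forward-backward methods in strongly monotone games with shared constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the certificates of data-driven forward-backward (FB) splitting can be improved in generalized Nash games. The scheme runs $K$ primal-dual iterations with a small constant step on $s$ independent samples. Every sampled pseudogradient is strongly monotone, Lipschitz and bounded, the local sets and costs are bounded, and the shared convex constraints are deterministic and feasible. Existing bounds grow linearly with $K$. We show that, if the multipliers start at zero, replacing one sample moves the last primal iterate by order $\min\{\sqrt K,\sqrt s\}/s$ in the worst case. The true residual then exceeds the empirical one by $O(s^{-1/2})$ for each $K$, without any constraint qualification. If the initial multipliers have norm at most $\Lambda$, the best margin valid for every $K$ has order $\min\{1,s^{-1/2}+\Lambda^{1/3}s^{-2/3}\}$. These orders are worst cases over the dimension, at fixed confidence and fixed problem constants. The lower bounds need a condition number of at least two and $K$ above a constant. They come from two-agent games, tuned to $K$ and $s$, whose multipliers store the dataset and release it just before the run ends. The upper bounds follow by proving that the last FB step is $O(1/K)$ times the diameter of the trajectory, even if the game has no potential.
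\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{hared} constraints enter equilibrium seeking algorithms through multipliers. A variational equilibrium $x^\star$ of a generalized Nash game and its multiplier $\lambda^\star$ are computed together by solving the Karush--Kuhn--Tucker (KKT) inclusion
\[
\text{find }\omega^\star=\col(x^\star,\lambda^\star)\text{ such that }0\in\mc A(\omega^\star)+\mc B(\omega^\star),
\]
where $\mc A$ describes the constraints and $\mc B$ contains the expected pseudogradient \cite{yi,bg}. When only $s$ samples of the uncertainty are available, one replaces $\mc B$ by a sample average and runs $K$ forward-backward (FB) iterations. A certificate then bounds the residual of the output in the true inclusion.

Even in a strongly monotone game, $\mc B$ is only cocoercive, because it does not act on the multipliers. The iteration need not be a contraction, and sampling errors can accumulate. This paper determines how much of that accumulation reaches the agents' decisions.

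\subsection{Data-driven splitting and related work}
Fabiani and Franci \cite{ff} analyzed the data-driven FB scheme by algorithmic stability \cite{be,hrs}. They obtained stability $O(1/s)$ for strongly monotone operators and $O(K/s)$ for cocoercive ones. The latter gives a certificate with a statistical term of order $K/\sqrt s$. The remark closing \cite[\S IV]{ff} places strongly monotone games with shared constraints in the cocoercive case and announces a $K$-dependent bound for them. That remark is our starting point.

Martin, Fabiani and Belgioioso \cite{mfb} showed that the empirical loss in \cite{ff} need not vanish, and bounded the operator error directly. Their bounds still grow linearly with $K$ unless the splitting converges linearly. Stability can also be converted into operator error without losing a factor $\sqrt s$ \cite{fv,bkz,lei,nn}. Together, these results give a margin of order $s^{-1/2}+K/s$ between true and empirical residuals, which does not vanish for $K\ge s$. Stability of saddle-point algorithms is studied in \cite{fo,lyyy,opzz}, with guarantees on risks rather than KKT residuals.

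Lower bounds for long runs of gradient descent appear in \cite{ztz,bl}. Our example borrows two ideas from the convex learning literature. One is Feldman's use of a code to build costs that vanish on the observed samples only \cite{feldman}. The other is the idea of Burla and Livni \cite{bl} of steering the iterate to a codeword through the empirical mean of a linear noise term. On its own, this construction has sensitivity $O(1/s)$ when the strong monotonicity constant is fixed. Our addition is its amplification by multipliers.

On the deterministic side, the general last-iterate residual bound for constant-step primal-dual methods is $O(K^{-1/2})$; see, e.g., \cite{ly}. Varying the steps accelerates strongly convex minimization \cite{cp}. We need a $1/K$ estimate with constant steps and without a potential. It is a discrete relative of Br\'ezis' estimate for gradient flows \cite{brezis}, and it treats the non-potential part in the spirit of angle-bounded operators \cite{bh}. We are not aware of an earlier version for the primal-dual scheme.

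\subsection{Summary of contribution}
We consider feasible games with bounded local sets and costs, whose sampled pseudogradients are bounded, $\mu$-strongly monotone and $\kappa$-Lipschitz. The step satisfies $\gamma\le\mu/(4\kappa^2)$. With the problem constants, the step and the confidence fixed, the results are expressed through
\begin{equation}\label{eq:psi}
\psi(K,s,D):=\frac1s+\min\left\{1,\ \frac{\sqrt K}{s},\ \sqrt{\frac{D}{s\sqrt K}}\right\}.
\end{equation}
One may always take $D=\|\lambda^0\|+\sqrt K$, where $\lambda^0$ is the initial multiplier. One may instead take any $D\ge1$ such that every empirical game has a KKT point within distance $D$ of the initial point. Our contributions are the following:
\begin{enumerate}
\item[(i)] We prove that the empirical KKT residual of the last iterate is $O(D/K)$;
\item[(ii)] We deduce that the last primal iterate has uniform stability $O(\psi)$, and that the true residual exceeds the empirical one by $O(s^{-1/2}+\psi)$. For $\lambda^0=0$ this margin is $O(s^{-1/2})$ for every $K$;
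\item[(iii)] We prove that both orders in (ii) are exact for both choices of $D$, provided that $\kappa\ge2\mu$, $s\ge2$, the confidence is at least $5/6$, and $K$ exceeds a constant. The main example has two agents, $50s$ decision variables and affine shared constraints, and its residual is large for every dataset.
\end{enumerate}

\subsection{Paper organization and notation}
Section~\ref{sec:back} defines the scheme and recalls how stability gives certificates. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} constructs the matching examples and discusses the resulting rates.

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_\Phi^2=u^\top\Phi u$, and $\col(\cdot)$ for stacking. The indicator, normal cone and projection of a closed convex set $\mc X$ are $\iota_{\mc X}$, $\mathrm N_{\mc X}$ and $\proj_{\mc X}$. The $j$-th coordinate vector is $e_j$, the all-ones vector is $\mathbf 1$, and vector inequalities are componentwise. The symbol $\asymp$ means equality up to positive constant factors.

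\section{Mathematical background}\label{sec:back}

\subsection{Problem statement}
Agent $i$ minimizes $\E[J_i(x_i,x_{-i},\xi)]+g_i(x_i)$ subject to the shared constraint $h(x)\le0$, where $h:\R^n\to\R^m$ and $\xi\in\Xi$ has unknown law $\mathbb P$. Let $g(x)=\sum_ig_i(x_i)$, $F(x,\xi)=\col((\nabla_{x_i}J_i(x,\xi))_i)$ and $\mathbb F(x)=\E[F(x,\xi)]$.

\begin{standing}\label{sa:game}
The function $g$ is convex and lower semicontinuous. Its domain $\Omega$ is compact with diameter at most $R$, and $\sup_\Omega g-\inf_\Omega g\le G$. The components of $h$ are convex and continuously differentiable, and $h(\bar x)\le0$ for some $\bar x\in\Omega$. The map $F$ is Borel and, on $\Omega$, each $F(\cdot,\xi)$ is $\mu$-strongly monotone, $\kappa$-Lipschitz and bounded in norm by $M$, where $0<\mu\le\kappa$.\hfill$\square$
\end{standing}

As in \cite{ff}, for $\omega=\col(x,\lambda)\in\Omega\times\R^m_{\ge0}$ the operators are
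\[
\mc A(\omega)=\begin{bmatrix}\partial g(x)+\nabla h(x)^\top\lambda\\ \mathrm N_{\R^m_{\ge0}}(\lambda)-h(x)\end{bmatrix},\qquad
\mc B(\omega)=\begin{bmatrix}\mathbb F(x)\\0\end{bmatrix}.
\]
The operator $\mc A$ is maximally monotone \cite{rock}. Given independent samples $\mc D_s=(\xi^{(1)},\dots,\xi^{(s)})$ from $\mathbb P$, put $\hat F=\frac1s\sum_iF(\cdot,\xi^{(i)})$ and $\hat{\mc B}(\omega)=\col(\hat F(x),0)$. The data-driven FB scheme with preconditioner $\Phi$ is
\begin{equation}\label{eq:FB}
0\in\Phi(\omega^k-\omega^{k-1})+\gamma\mc A(\omega^k)+\gamma\hat{\mc B}(\omega^{k-1}),\qquad k\ge1.
\end{equation}

\begin{standing}\label{sa:alg}
The point $\omega^0\in\Omega\times\R^m_{\ge0}$ and the symmetric matrix $\Phi$ do not depend on the data, $\frac12I\preceq\Phi\preceq2I$, and $0<\gamma\le\mu/(4\kappa^2)$.\hfill$\square$
\end{standing}

By maximal monotonicity, \eqref{eq:FB} determines $\omega^k$ uniquely. We index the two usual preconditioners by $\vartheta\in\{0,1\}$. The choice $\vartheta=0$ is $\Phi=I$, which gives \cite[Alg.~2]{ff}. The choice $\vartheta=1$ applies to affine $h$ with Jacobian $C$ and $\gamma\|C\|\le1/2$. It takes $\Phi=\left[\begin{smallmatrix}I&-\gamma C^\top\\-\gamma C&I\end{smallmatrix}\right]$ and gives the explicit method of \cite{bg}. For affine $h$, both read
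\begin{equation}\label{eq:explicit}
\begin{aligned}
x^k&=\prox_{\gamma g}\big(x^{k-1}-\gamma\hat F(x^{k-1})-\gamma C^\top\lambda^{k-\vartheta}\big),\\
\lambda^k&=\proj_{\R^m_{\ge0}}\big(\lambda^{k-1}+\gamma h(x^k+\vartheta(x^k-x^{k-1}))\big).
\end{aligned}
\end{equation}

The true and empirical residuals of the output are
\[
\rho_K=\dist(0,(\mc A+\mc B)(\omega^K)),\qquad\hat\rho_K=\dist(0,(\mc A+\hat{\mc B})(\omega^K)).
\]
Thus $\omega^K$ is an $\varepsilon$-zero in the sense of \cite{ff} exactly when $\rho_K\le\varepsilon$. Since $\hat\rho_K$ is observed, the statistical task is to bound $\rho_K-\hat\rho_K$. The next condition is used only where stated.

\begin{assumption}\label{ass:D}
For every $\mc D_s\in\Xi^s$, the operator $\mc A+\hat{\mc B}$ has a zero within distance $D$ of $\omega^0$.\hfill$\square$
\end{assumption}

Under Slater's condition it holds with a $D$ independent of $s$, by the usual bound on the multipliers.

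\subsection{Preliminaries on primal stability}
Let $\mc D_s^i$ be $\mc D_s$ with $\xi^{(i)}$ replaced by some $\xi'\in\Xi$.

\begin{definition}
The scheme has primal stability $\beta$ at iteration $K$ if $\|x^K(\mc D_s)-x^K(\mc D_s^i)\|\le\beta$ for all $\mc D_s$, $i$ and $\xi'$.\hfill$\square$
\end{definition}

The following conversion is known \cite{fv,bkz,lei,nn}. We recall the argument to fix the constants. Our results at fixed confidence use only the first, elementary, entry of the minimum.

\begin{lemma}\label{lem:conc}
Let $\delta\in(0,1)$ and $p_\delta=\max\{2,\ln(1/\delta)\}$. Under primal stability $\beta$, with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\rho_K\le\hat\rho_K+\min\left\{\frac{4\kappa\beta+2M/\sqrt s}{\sqrt\delta},\ 85\kappa\beta p_\delta+11M\sqrt{\frac{p_\delta}{s}}\right\}.
\end{equation}
\hfill$\square$
\end{lemma}
\begin{proof}
We have $\rho_K\le\hat\rho_K+\|Z\|$ with $Z=\mathbb F(x^K)-\hat F(x^K)$. Define
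\[
Z_i=\E_{\xi'\sim\mathbb P}\big[\mathbb F(x^K(\mc D_s^i))-F(x^K(\mc D_s^i),\xi^{(i)})\big],
\]
and let $\E_i$ denote integration over $\xi^{(i)}$. Then $\|Z-\frac1s\sum_iZ_i\|\le2\kappa\beta$, $\|Z_i\|\le2M$ and $\E_iZ_i=0$. Changing $\xi^{(j)}$, $j\ne i$, moves $Z_i$ by at most $2\kappa\beta$. Hence, for $i\ne j$,
\[
\E\inner{Z_i}{Z_j}=\E\inner{Z_i-\E_jZ_i}{Z_j-\E_iZ_j}\le4\kappa^2\beta^2.
\]
So $\|Z\|_{L_2}\le4\kappa\beta+2M/\sqrt s$, and Markov's inequality gives the first entry.

For the second we use \cite[Th.~1 and its corollary in \S2.1]{nn}. If Hilbert-valued functions $Z_i$ of $s$ independent variables satisfy $\E_iZ_i=0$, $\|Z_i\|\le M'$, and have differences at most $c$ in each variable $j\ne i$, then $\|\sum_iZ_i\|_{L_p}\le15psc+2M'\sqrt{ps}$ for $p\ge2$. Thus $\|Z\|_{L_p}\le31p\kappa\beta+4M\sqrt{p/s}$, and Markov's inequality with $p=p_\delta$ concludes the proof.
\end{proof}

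\section{Generalization bounds for the primal-dual FB scheme}\label{sec:upper}
Put $\alpha=\gamma\mu/2$. Standing Assumption~\ref{sa:alg} gives $\alpha\le1/8$ and $\gamma\kappa\le1/4$.

\subsection{The last step is $O(1/K)$ times the diameter of the trajectory}
We start from a standard one-step estimate, in which only the primal difference is dissipated.

\begin{lemma}\label{lem:step}
Let $\omega^+$ and $\tilde\omega^+$ be obtained by one step from $\omega,\tilde\omega\in\Omega\times\R^m_{\ge0}$, using two datasets whose empirical pseudogradients differ by at most $\eta$ on $\Omega$. Then
\[
\|\omega^+-\tilde\omega^+\|_\Phi^2\le\|\omega-\tilde\omega\|_\Phi^2-\alpha\|x-\tilde x\|^2+3\gamma\eta^2/\mu.
\]
\hfill$\square$
\end{lemma}
\begin{proof}
Write $\Delta=\omega-\tilde\omega$ and $\Delta^+=\omega^+-\tilde\omega^+$, with primal blocks $\Delta_x$ and $\Delta_x^+$. Let $f$ be the difference of the two evaluated pseudogradients. Monotonicity of $\mc A$ gives
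\[
\|\Delta^+\|_\Phi^2-\|\Delta\|_\Phi^2+\|\Delta^+-\Delta\|_\Phi^2\le-2\gamma\inner{f}{\Delta_x^+}\le-2\gamma\inner f{\Delta_x}+2\gamma^2\|f\|^2+\tfrac12\|\Delta_x^+-\Delta_x\|^2.
\]
The last term is at most $\|\Delta^+-\Delta\|_\Phi^2$. Moreover, $\inner f{\Delta_x}\ge\mu\|\Delta_x\|^2-\eta\|\Delta_x\|$ and
\[
2\gamma^2\|f\|^2\le4\gamma^2\kappa^2\|\Delta_x\|^2+4\gamma^2\eta^2\le\gamma\mu\|\Delta_x\|^2+\gamma\eta^2/\mu.
\]
The claim follows from $2\eta\|\Delta_x\|\le\frac\mu2\|\Delta_x\|^2+2\eta^2/\mu$.
\end{proof}

For a fixed dataset and $k\ge1$, define
\[
u_k=x^k-x^{k-1},\qquad v_k=\|\omega^k-\omega^{k-1}\|_\Phi,\qquad\col(P_k,Q_k)=\Phi(\omega^k-\omega^{k-1}).
\]
Then $\|\col(P_k,Q_k)\|\le\sqrt2v_k$. Lemma~\ref{lem:step}, applied to consecutive iterates with $\eta=0$, gives
\begin{equation}\label{eq:diss}
v_{k+1}^2\le v_k^2-\alpha\|u_k\|^2.
\end{equation}
By \eqref{eq:FB}, $\mc A(\omega^k)$ contains the vector $\col(p_k,q_k)$ defined by
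\begin{equation}\label{eq:pq}
\gamma p_k=-P_k-\gamma\hat F(x^{k-1}),\qquad\gamma q_k=-Q_k.
\end{equation}
In particular,
\begin{equation}\label{eq:res}
\hat\rho_K\le\sqrt2v_K/\gamma+\kappa\|u_K\|\le2v_K/\gamma.
\end{equation}

The next lemma is the main tool for the upper bounds. Its proof shows that, while the step length stays nearly constant, the multipliers cannot circle and must cover a distance proportional to the elapsed time.

\begin{lemma}\label{lem:speed}
Let $W_K=\max_{0\le i,j\le K}\|\omega^i-\omega^j\|_\Phi$. For every dataset and $K\ge1$,
\[
v_K\le\frac{288\,W_K}{\alpha K}.
\]
\hfill$\square$
\end{lemma}
\begin{proof}
Let $\Psi(x,\lambda)=g(x)+\lambda^\top h(x)$ and $\Psi_k=\Psi(x^k,\lambda^k)$. The vector $p_j$ is a subgradient of $\Psi(\cdot,\lambda^j)$ at $x^j$, and $q_i+h(x^i)\in\mathrm N_{\R^m_{\ge0}}(\lambda^i)$. Hence, for all $i,j\ge1$,
\begin{equation}\label{eq:saddle}
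\Psi_j+\inner{p_j}{x^i-x^j}\le\Psi(x^i,\lambda^j)\le\Psi_i-\inner{q_i}{\lambda^j-\lambda^i}.
\end{equation}
This inequality expresses the cyclic monotonicity of a partial inverse of $\mc A$ \cite{rock}. Fix $1\le i<j$, and let all sums run over $k=i+1,\dots,j$. From \eqref{eq:saddle},
\begin{align*}
\Psi_j-\Psi_i&\le\textstyle\sum\inner{p_j}{u_k}-\inner{q_i}{\lambda^j-\lambda^i},\\
\Psi_{k-1}-\Psi_k&\le-\inner{p_{k-1}}{u_k}+\inner{q_k}{\lambda^k-\lambda^{k-1}}.
\end{align*}
Sum the second line over $k$ and add the first, so that the left-hand sides cancel. Substituting \eqref{eq:pq} and $v_k^2=\inner{P_k}{u_k}+\inner{Q_k}{\lambda^k-\lambda^{k-1}}$ yields
\[
\sum v_k^2\le\inner{Q_i}{\lambda^j-\lambda^i}+\sum\inner{P_k+P_{k-1}-P_j}{u_k}+\gamma\sum\inner{\hat F(x^{k-2})-\hat F(x^{j-1})}{u_k}.
\]
Let $U=\|u_i\|+\dots+\|u_j\|$, so that $\|x^{k-2}-x^{j-1}\|\le U$. Since $v_k$ is nonincreasing, for $j\le K$ we obtain
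\begin{equation}\label{eq:cycle}
\sum v_k^2\le2v_iW_K+3\sqrt2\,v_iU+U^2/4.
\end{equation}

Now let $l$ maximize $lv_l$ over $\{1,\dots,K\}$, and put $t=\lfloor\alpha l/2\rfloor$. It suffices to bound $lv_l$, and we may assume $v_l>0$. If $t<144$, then $l<288/\alpha$, and $v_l\le W_K$ gives the claim.

Otherwise take $i=l-t$ and $j=l-1$. By maximality, $v_l\ge(i/l)v_i\ge(1-\alpha/2)v_i$, so $v_l^2\ge(1-\alpha)v_i^2$. The Cauchy--Schwarz inequality and \eqref{eq:diss} give $U^2\le t(v_i^2-v_l^2)/\alpha\le tv_i^2$. Therefore \eqref{eq:cycle} implies
\[
\left(\tfrac78(t-1)-3\sqrt{2t}-\tfrac t4\right)v_i\le2W_K.
\]
The bracket is at least $t/4$ for $t\ge144$. Thus $v_l\le v_i\le8W_K/t$. As $l<2(t+1)/\alpha$, we get $lv_l\le17W_K/\alpha$.
\end{proof}

The diameter can be bounded even if no KKT point exists.

\begin{lemma}\label{lem:diam}
We have $W_K\le3D_K$, where
\[
D_K:=\sqrt{R^2+\|\lambda^0\|^2+\gamma K(G+MR)}.
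\]
Under Assumption~\ref{ass:D}, also $W_K\le3D$.\hfill$\square$
\end{lemma}
\begin{proof}
Let $\bar\omega=\col(\bar x,0)$. Feasibility of $\bar x$ gives $\inner{p_k}{x^k-\bar x}\ge\Psi_k-\Psi(\bar x,\lambda^k)\ge\Psi_k-g(\bar x)$. Also $\inner{q_k}{\lambda^k}=-\inner{\lambda^k}{h(x^k)}$. These two inner products therefore sum to at least $-G$. By \eqref{eq:pq},
\[
\|\omega^k-\bar\omega\|_\Phi^2-\|\omega^{k-1}-\bar\omega\|_\Phi^2\le2\inner{\Phi(\omega^k-\omega^{k-1})}{\omega^k-\bar\omega}\le2\gamma(G+MR).
\]
Hence $\|\omega^k-\bar\omega\|_\Phi\le\sqrt2D_K$ for $k\le K$, which proves the first claim. A zero $\hat\omega$ of $\mc A+\hat{\mc B}$ is a fixed point of \eqref{eq:FB}, so $\|\omega^k-\hat\omega\|_\Phi$ is nonincreasing by Lemma~\ref{lem:step}. This proves the second.
\end{proof}

\subsection{Slow multipliers yield stable decisions}
Two runs can drift apart by order $\sqrt K/s$. A large primal difference would dissipate this distance quickly, which Lemma~\ref{lem:speed} limits.

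\begin{lemma}\label{lem:stab}
Let $D=D_K$, or let $D$ satisfy Assumption~\ref{ass:D}. The scheme has primal stability
\begin{equation}\label{eq:beta}
\beta=\frac{5M}{\mu s}+\min\left\{R,\ \frac{5M}s\sqrt{\frac{\gamma K}\mu},\ \frac{220}{(\gamma\mu)^{3/4}}\sqrt{\frac{MD}{\mu s\sqrt K}}\right\}.
\end{equation}
\hfill$\square$
\end{lemma}
\begin{proof}
Mark the run on $\mc D_s^i$ by tildes, and let $E_k=\|\omega^k-\tilde\omega^k\|_\Phi$. Lemma~\ref{lem:step} with $\eta=2M/s$ gives
\begin{equation}\label{eq:energy}
\alpha\|x^k-\tilde x^k\|^2\le E_k^2-E_{k+1}^2+\frac{12\gamma M^2}{\mu s^2}.
\end{equation}
Since $E_0=0$, we have $E_K\le(M/s)\sqrt{12\gamma K/\mu}$. The first two entries of the minimum follow from $\|x^K-\tilde x^K\|\le\min\{R,\sqrt2E_K\}$. For the third, the triangle inequality, \eqref{eq:diss} and Lemmas~\ref{lem:speed} and \ref{lem:diam} give
\[
E_K^2-E_{K+1}^2\le2E_K(E_K-E_{K+1})\le2E_K(v_{K+1}+\tilde v_{K+1})\le\frac{3456\,DE_K}{\alpha K}.
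\]
Inserting this in \eqref{eq:energy} with $k=K$ completes the proof:
\[
\|x^K-\tilde x^K\|^2\le\frac{24M^2}{\mu^2s^2}+\frac{13824\sqrt{12}}{(\gamma\mu)^{3/2}}\cdot\frac{MD}{\mu s\sqrt K}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:upper}
Fix $K,s\ge1$ and $\delta\in(0,1)$. Let $D=D_K$, or let $D$ satisfy Assumption~\ref{ass:D}. For every dataset,
\[
\hat\rho_K\le\frac{3456\,D}{\gamma^2\mu K},
\]
and \eqref{eq:conc} holds with probability at least $1-\delta$ for the $\beta$ in \eqref{eq:beta}. In particular, if $\lambda^0=0$, then with that probability $\rho_K\le\hat\rho_K+cp_\delta/\sqrt s$, where $c$ depends only on $\mu,\kappa,M,R,G,\gamma$.\hfill$\square$
\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:res} and Lemmas~\ref{lem:speed} and \ref{lem:diam}. The second follows from Lemmas~\ref{lem:conc} and \ref{lem:stab}. If $\lambda^0=0$, then $D_K=O(\sqrt K)$, so the last entry in \eqref{eq:beta} is $O(s^{-1/2})$.
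\end{proof}

\section{Matching lower bounds in generalized Nash games}\label{sec:lower}
In our example, the first agent converts the dataset into a codeword of size about $1/s$. A weakly coupled constraint integrates this codeword, so its multiplier reaches size about $\sqrt K/s$. Another multiplier acts as a clock and keeps the second agent at zero until the last $\tau$ iterations. The second agent then moves by about $\sqrt{K/\tau}/s$, in a direction penalized only by samples missing from the dataset.

Until the proof of Theorem~\ref{th:sharp}, we take $(\mu,\kappa,M,R)=(1,2,2,2)$, $\gamma\in(0,1/16]$ and $\vartheta\in\{0,1\}$.

\subsection{A two-agent game whose multipliers store the dataset}
Fix integers $s\ge2$, $K$ and $\tau$ such that
\begin{equation}\label{eq:tau}
\max\{\tau_0,K/s^2\}\le\tau\le K/2,\qquad\tau_0:=(1280/\gamma)^2.
\end{equation}
Define
\begin{gather*}
K_0=K-\tau,\qquad a=\frac1{\sqrt K},\qquad b=\frac1{\sqrt\tau},\qquad\zeta=\frac\gamma{4s},\qquad\bar r=\zeta\sqrt{\frac K\tau},\\
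V=b\bar r,\qquad h_0=V-a\zeta,\qquad\pi_0=\gamma a\zeta(K_0+\vartheta)+\gamma h_0K_0.
\end{gather*}
Since $a\zeta=V\tau/K$, these satisfy
\begin{equation}\label{eq:facts}
\bar r\le\gamma/4,\qquad a\zeta\le V/2\le h_0,\qquad h_0\tau=a\zeta K_0,\qquad\pi_0\le\gamma KV.
\end{equation}

\emph{Samples and code.} Let $\xi$ be uniform on $\Xi=\{1,\dots,2s\}$. The \emph{pattern} $\sigma\in\{\pm1\}^{2s}$ of a dataset has $\sigma_j=1$ exactly when $j$ occurs in it. By Hoeffding's inequality, a Hamming ball of radius $3s$ contains at most a fraction $\exp(-3s/2)<4^{-s}$ of $\{0,1\}^{12s}$. Greedy selection therefore gives $4^s$ words at mutual distance at least $3s$. Append to each word its complement, divide by $\sqrt{12s}$, and index the results by $\{\pm1\}^{2s}$. We obtain nonnegative unit vectors $c_\sigma\in\R^{24s}$. With $\bar c=\mathbf 1/\sqrt{12s}\in\R^{24s}$,
\begin{equation}\label{eq:code}
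\inner{\bar c}{c_\sigma}=1,\qquad\|\bar c\|^2=2,\qquad0\le\inner{c_\sigma}{c_{\sigma'}}\le3/4\quad(\sigma\ne\sigma').
\end{equation}
Let $\mc C_j$ be the convex cone generated by $\{c_\sigma:\sigma_j=1\}$.

\emph{Agents.} Agent 1 controls $(y,z)\in\R^{2s}\times\R^{24s}$ and agent 2 controls $w\in\R^{24s}$. Their local sets and costs are
\begin{align*}
\Omega_1&=\zeta\conv\big(\{0\}\cup\{(\sigma,c_\sigma):\sigma\in\{\pm1\}^{2s}\}\big),&J_1&=\tfrac12\|y\|^2+\tfrac12\|z\|^2-\inner{e_\xi-\tfrac1{2s}\mathbf 1}{y},\\
\Omega_2&=\{w:0\le w\le\bar r\bar c\},&J_2&=\tfrac12\|w\|^2+\tfrac12\dist^2(w,\mc C_\xi).
\end{align*}
We take $g_1=\iota_{\Omega_1}$ and $x^0=0$.

\emph{Shared constraints.} We impose $az-bw\le0$, with multiplier $\chi\in\R^{24s}$ and $\chi^0=0$. The clock is one more constraint, with scalar multiplier $\nu$, so that $\lambda=\col(\chi,\nu)$. It has two variants:
\[
\begin{array}{llll}
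\text{warm:}&b\inner{\bar c}w-h_0\le0,&\nu^0=\pi_0,&g_2=\iota_{\Omega_2};\\[2pt]
\text{cold:}&h_0-b\inner{\bar c}w\le0,&\nu^0=0,&g_2=\iota_{\Omega_2}+b\pi_0\inner{\bar c}{\cdot}.
\end{array}
\]

The pseudogradient is $F(x,\xi)=x+\col(\frac1{2s}\mathbf 1-e_\xi,\,0,\,w-\proj_{\mc C_\xi}w)$, which is $1$-strongly monotone and $2$-Lipschitz. On $\Omega$ we have $\|x\|^2\le\zeta^2(2s+1)+2\bar r^2\le\gamma^2$, so $M=R=2$ are valid. The point $(0,0,t\bar c)$ satisfies the shared constraints strictly, for small $t>0$ in the warm variant and for $t=\bar r$ in the cold one. Finally, $\gamma\|C\|\le\gamma(a+\sqrt3b)\le1/2$.

We will use the following property of $\Omega_1$:
\begin{equation}\label{eq:normal}
\sigma_jy'_j\ge\zeta\text{ for all }j,\quad0\le t\le2\zeta\quad\Longrightarrow\quad(y',-tc_\sigma)\in\mathrm N_{\Omega_1}(\zeta\sigma,\zeta c_\sigma).
\end{equation}
Indeed, let $(\sigma',c')$ be any other generator, including $0$. Then $\inner{y'}{\sigma'-\sigma}\le-\zeta\|\sigma'-\sigma\|_1\le-2\zeta$, while $-t\inner{c_\sigma}{c'-c_\sigma}\le t\le2\zeta$.

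\subsection{The FB trajectory}
The run is described by three scalar sequences. For $0\le k\le K_0$, let $r_k=0$ and $\pi_k=\pi_0-\gamma h_0k$. Let $\ell_0=0$ and $\ell_k=\gamma a\zeta(k+\vartheta)$ for $1\le k\le K_0$. Write $\phi_k=\ell_k-\pi_k$ and $r_k^+=r_k+\vartheta(r_k-r_{k-1})$. Then $\phi_k\le0$ for $k\le K_0$, and $\phi_{K_0}=0$. For $K_0<k\le K$, continue by
\begin{equation}\label{eq:scalar}
r_k=(1-\gamma)r_{k-1}+\gamma b\phi_{k-\vartheta},\quad
\ell_k=\ell_{k-1}+\gamma(a\zeta-br_k^+),\quad
\pi_k=\pi_{k-1}+\gamma(br_k^+-h_0).
\end{equation}

\begin{lemma}\label{lem:scalar}
The recursion \eqref{eq:scalar} has a unique solution. For all $k\le K$,
\[
0\le r_k\le\gamma\bar r,\qquad0\le\ell_k\le2\gamma a\zeta K,\qquad0\le\pi_k\le\pi_0.
\]
Moreover, $r_K\ge\gamma\bar r/8$.\hfill$\square$
\end{lemma}
\begin{proof}
We show by induction on $k\in\{K_0,\dots,K\}$ that $0\le r_k\le b\phi_k$ and $\phi_k\le\gamma V(k-K_0)$. These hold at $K_0$, and they imply $b\phi_k\le\gamma bV\tau=\gamma\bar r$.

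Assume them at $k-1$, and let $\Delta=\phi_k-\phi_{k-1}$. From \eqref{eq:scalar},
\[
r_k-r_{k-1}=\gamma(b\phi_{k-1}-r_{k-1})+(1-\vartheta)\gamma b\Delta,\qquad\Delta=\gamma(V-2br_k^+).
\]
Eliminating $r_k$ gives
\[
\big(1+2(1-\vartheta^2)\gamma^2b^2\big)\Delta=\gamma V-2\gamma b\big[r_{k-1}+(1+\vartheta)\gamma(b\phi_{k-1}-r_{k-1})\big],
\]
which determines the step uniquely. The square bracket lies in $[0,\gamma\bar r]$, and $2b\gamma\bar r\le V/8$. Hence
\begin{equation}\label{eq:ramp}
\gamma V/2\le\phi_k-\phi_{k-1}\le\gamma V.
\end{equation}
It follows that $r_{k-1}\le r_k\le b\phi_k$, which completes the induction.

Consequently $0\le br_k^+\le2\gamma V\le h_0$. Thus $\pi_k$ is nonincreasing, and $\pi_K\ge\ell_{K_0}-\gamma h_0\tau\ge0$ by \eqref{eq:facts}. For $k\ge K_0$ we also have $0\le\pi_k+\phi_k=\ell_k\le\gamma a\zeta(k+1)$.

Finally, $r_K=\gamma b\sum_{j=0}^{\tau-1}(1-\gamma)^j\phi_{K-j-\vartheta}$, and all terms are nonnegative. For $j<\lfloor\tau/2\rfloor$, \eqref{eq:ramp} gives $\phi_{K-j-\vartheta}\ge\gamma V\tau/4$. Since $\lfloor\tau/2\rfloor\ge1/\gamma$,
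\[
r_K\ge\big(1-(1-\gamma)^{\lfloor\tau/2\rfloor}\big)\gamma\bar r/4\ge\gamma\bar r/8.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:traj}
For every dataset with pattern $\sigma$ and every $1\le k\le K$,
\[
(y^k,z^k)=\zeta(\sigma,c_\sigma),\qquad w^k=r_kc_\sigma,\qquad\chi^k=\ell_kc_\sigma.
\]
Moreover, $\nu^k=\pi_k$ in the warm variant and $\nu^k=\pi_0-\pi_k$ in the cold one.\hfill$\square$
\end{lemma}
\begin{proof}
Each step has a unique solution, so it suffices to check that this sequence satisfies \eqref{eq:explicit}.

For agent 1, the mean noise $\hat e=\frac1s\sum_ie_{\xi^{(i)}}-\frac1{2s}\mathbf 1$ satisfies $\gamma\sigma_j\hat e_j\ge\gamma/(2s)=2\zeta$ for all $j$. The point to be projected on $\Omega_1$, minus $\zeta(\sigma,c_\sigma)$, equals
\[
\big(\gamma\hat e-t_k\zeta\sigma,\ -(t_k\zeta+\gamma a\ell_{k-\vartheta})c_\sigma\big),
\]
where $t_1=1$ and $t_k=\gamma$ for $k\ge2$. Lemma~\ref{lem:scalar} gives $0\le\gamma a\ell_{k-\vartheta}\le2\gamma^2\zeta\le\zeta$. By \eqref{eq:normal}, the projection is $\zeta(\sigma,c_\sigma)$.

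For agent 2, $w^{k-1}$ belongs to $\mc C_{\xi^{(i)}}$ for every $i$, so the $w$-block of $\hat F(x^{k-1})$ is $w^{k-1}$. In both variants, the update is the projection on $\Omega_2$ of
\[
\big[(1-\gamma)r_{k-1}+\gamma b\phi_{k-\vartheta}\big]c_\sigma-\gamma b\pi_{k-\vartheta}(\bar c-c_\sigma).
\]
The vectors $c_\sigma$ and $\bar c-c_\sigma$ are nonnegative with disjoint supports, and $\pi_{k-\vartheta}\ge0$. The bracket is nonpositive for $k\le K_0$, and equals $r_k\in[0,\bar r]$ afterwards. The projection is therefore $r_kc_\sigma$.

The extrapolated value $z^k+\vartheta(z^k-z^{k-1})$ is $(1+\vartheta)\zeta c_\sigma$ for $k=1$ and $\zeta c_\sigma$ afterwards. By the definitions of $\ell_k$ and $\pi_k$, the dual update before projection equals the claimed multipliers. These are nonnegative by Lemma~\ref{lem:scalar}, so the projection leaves them unchanged.
\end{proof}

\begin{lemma}\label{lem:hard}
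Let $L=K^{3/2}/(s\tau)$. Under \eqref{eq:tau}, the following hold:
\begin{enumerate}
\item[(i)] In both variants, for every dataset,
\[
\hat\rho_K\le\frac{2\bar r}{\sqrt\tau},\qquad\rho_K-\hat\rho_K\ge\frac{\gamma\bar r}{320}=\frac{\gamma^2}{1280\,s}\sqrt{\frac K\tau}.
\]
The primal outputs of any two datasets with different patterns are at least $\gamma\bar r/12$ apart;
\item[(ii)] The warm variant has $G=0$ and $\|\lambda^0\|\le L$, and satisfies Assumption~\ref{ass:D} with $D=\max\{1,L\}$;
\item[(iii)] The cold variant has $\lambda^0=0$ and admits $G=L^2/K$.\hfill$\square$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) At the second step only the multipliers move, by $\col(\gamma a\zeta c_\sigma,\mp\gamma h_0)$. The dual block of $\Phi$ is the identity, so $v_K\le v_2\le\gamma V$. By \eqref{eq:res}, $\hat\rho_K\le2V=2\bar r/\sqrt\tau$.

Suppose that $j$ does not occur in the dataset. By \eqref{eq:code}, the vector $4c_\sigma-3\bar c$ has nonpositive inner product with every generator of $\mc C_j$. It has norm $\sqrt{10}$ and inner product $1$ with $c_\sigma$. Hence $\dist^2(w^K,\mc C_j)\ge r_K^2/10$. At least half of $\Xi$ does not occur, and $\inner w{w-\proj_{\mc C}w}=\dist^2(w,\mc C)$ for a closed convex cone $\mc C$. Let $\mathsf n$ be the primal-dual unit vector whose only nonzero block is $c_\sigma$, in the position of $w$. Then
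\[
\inner{\mathsf n}{\mc B(\omega^K)-\hat{\mc B}(\omega^K)}=\frac{\E_\xi[\dist^2(w^K,\mc C_\xi)]}{r_K}\ge\frac{r_K}{20}.
\]
Since $0<r_K<\bar r$, the cone $\mathrm N_{\Omega_2}(w^K)$ is orthogonal to $c_\sigma$. All elements of $\mc A(\omega^K)$ thus have the same inner product with $\mathsf n$, and so $\rho_K+\hat\rho_K\ge r_K/20$. By Lemma~\ref{lem:scalar} and $\tau\ge\tau_0$,
\[
\rho_K-\hat\rho_K\ge\frac{\gamma\bar r}{160}-\frac{4\bar r}{\sqrt\tau}\ge\frac{\gamma\bar r}{320}.
\]
For different patterns, the $w$-blocks differ by $r_K\|c_\sigma-c_{\sigma'}\|\ge r_K/\sqrt2\ge\gamma\bar r/12$.

(ii) We have $KV=\gamma L/4$, so $\|\lambda^0\|=\pi_0\le L/4$. Consider the point
\[
(y,z)=\zeta(\sigma,c_\sigma),\qquad w=(a\zeta/b)c_\sigma\in\Omega_2,\qquad\chi=a\zeta\tau c_\sigma,\qquad\nu=0.
\]
It satisfies $az=bw$ and $b\inner{\bar c}w=a\zeta\le h_0$. Agent 2 is stationary in the empirical game because $w=b\chi$. Agent 1 is stationary by \eqref{eq:normal}, with $y'=\gamma\hat e-\gamma\zeta\sigma$ and $t=\gamma\zeta(1+\tau/K)$. The point is thus a zero of $\mc A+\hat{\mc B}$. Its distance from $\omega^0$ is at most $\gamma+a\zeta\tau+\pi_0\le1/16+L/2\le\max\{1,L\}$.

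(iii) On $\Omega_2$, the function $g_2$ varies by $2b\pi_0\bar r\le2\gamma KV^2\le L^2/K$.
\end{proof}

\subsection{Exact order of stability and of the certificate}
An \emph{instance} consists of a game, a law $\mathbb P$ and an initial point that satisfy the Standing Assumptions for the chosen $\vartheta$, in any dimension. For a class of instances, let $\beta^\star(K,s)$ be the least primal stability valid on the whole class. Let $\varepsilon^\star(K,s)$ be the infimum of the margins $\varepsilon\ge0$ such that every instance in the class satisfies
\[
\mathbb P^s\{\rho_K\le\hat\rho_K+\varepsilon\}\ge1-\delta.
\]

\begin{theorem}\label{th:sharp}
Fix positive $\mu,\kappa,M,R,G$ with $\kappa\ge2\mu$. Fix also $0<\gamma\le\mu/(4\kappa^2)$, $\vartheta\in\{0,1\}$ and $\delta\in(0,1/6]$. For all $s\ge2$ and $K\ge4(1280/(\gamma\mu))^2$,
\[
\beta^\star(K,s)\asymp\psi(K,s,D),\qquad\varepsilon^\star(K,s)\asymp\frac1{\sqrt s}+\psi(K,s,D)
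\]
in each of the following classes:
\begin{enumerate}
\item[(i)] The instances with $\|\lambda^0\|\le\Lambda$, for any $\Lambda\ge0$, where $D:=\Lambda+\sqrt K$;
\item[(ii)] The instances that satisfy Assumption~\ref{ass:D}, for any $D\ge1$.
\end{enumerate}
The implied constants depend only on the fixed quantities.\hfill$\square$
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:stab} and Theorem~\ref{th:upper}, since $D_K=O(\Lambda+\sqrt K)$ in case (i). We first prove the lower bounds for $(\mu,\kappa,M,R,G)=(1,2,2,2,1)$.

\emph{The terms $1/s$ and $1/\sqrt s$.} Take $g=\iota_{[-1,1]}$, $F(x,\xi)=x-\xi$ with $\xi$ uniform on $\{\pm1\}$, $h\equiv-1$ and $\omega^0=0$. This instance lies in both classes. If $\bar\xi$ is the sample mean, then $\lambda^K=0$, $x^K=(1-(1-\gamma)^K)\bar\xi$, $\rho_K=|x^K|$ and $\hat\rho_K=(1-\gamma)^K|\bar\xi|$. As $(1-\gamma)^K\le1/4$, we get $\beta^\star\ge1/s$ and $\rho_K-\hat\rho_K\ge|\bar\xi|/2$. By the Paley--Zygmund inequality, $\bar\xi^2\ge1/(4s)$ with probability at least $3/16>\delta$. Hence $\varepsilon^\star\ge1/(4\sqrt s)$.

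\emph{The minimum in \eqref{eq:psi}.} Let $D'=\max\{\Lambda,\sqrt K\}$ in case (i) and $D'=D$ in case (ii), so that $D/2\le D'\le D$. If $D'<4\sqrt K/s$, then $\psi(K,s,D')\le3/s$, and the scalar instance suffices. Otherwise set
\[
\tau=\left\lceil\max\left\{\tau_0,\ \frac K{s^2},\ \frac{K^{3/2}}{sD'}\right\}\right\rceil.
\]
Each entry of the maximum is at most $K/4$, so \eqref{eq:tau} holds. Moreover $L\le D'$, and
\[
\frac1s\sqrt{\frac K\tau}\ge\frac1{\sqrt{2\tau_0}}\min\left\{\frac{\sqrt K}s,\ 1,\ \sqrt{\frac{D'}{s\sqrt K}}\right\}.
\]
Use the cold variant in case (i) with $\Lambda<\sqrt K$, where $L^2/K\le1$. Use the warm variant otherwise. By Lemma~\ref{lem:hard}(ii)--(iii), the instance lies in the class. Lemma~\ref{lem:hard}(i) then gives the bound on $\varepsilon^\star$. Applied to the datasets $(1,1,\dots,1)$ and $(2,1,\dots,1)$, it gives the bound on $\beta^\star$.

\emph{General constants.} Build the instances above for the step $\gamma\mu\le1/16$. Let $t=\min\{1,M/(2\mu),R/2,\sqrt{G/\mu}\}$, and replace $F$, $g$, $h$ and $\omega^0$ by
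\[
\mu tF(\cdot/t,\xi),\qquad\mu t^2g(\cdot/t),\qquad\mu th(\cdot/t),\qquad t\omega^0.
\]
The new instance lies in the required class. With step $\gamma$, its iterates are multiplied by $t$ and its residuals by $\mu t$.
\end{proof}

\subsection{Discussion of the rates}
Under the conditions of Theorem~\ref{th:sharp}, the role of the multipliers is as follows:
\begin{itemize}
\item Zero initial multipliers: We have $\beta^\star\asymp\min\{\sqrt K,\sqrt s\}/s$ and $\varepsilon^\star\asymp s^{-1/2}$. The dependence on $K$ announced in \cite{ff} can be removed from the certificate, but the $O(1/s)$ stability of games without shared constraints is lost. The bounded-difference inequality used in \cite{ff} multiplies stability by $\sqrt s$. Even with the exact $\beta^\star$, it gives no vanishing margin for $K\ge s$;
\item Bounded KKT points: For $1\le D\le s^2$, the worst-case stability is not monotone in $K$. It grows like $\sqrt K/s$ and peaks at order $D^{1/3}s^{-2/3}$ when $K\asymp(Ds)^{2/3}$. It then decays like $K^{-1/4}$ and returns to order $1/s$ when $K\asymp(Ds)^2$;
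\item Warm starts: Maximizing over $K$ in case (i) gives
\[
\sup_K\varepsilon^\star(K,s)\asymp\min\{1,\ s^{-1/2}+\Lambda^{1/3}s^{-2/3}\}.
\]
A $K$-independent margin of order $s^{-1/2}$ therefore exists if and only if $\Lambda=O(\sqrt s)$. A vanishing one exists if and only if $\Lambda=o(s^2)$. For unrestricted warm starts, take $K=s^2\tau$ in Lemma~\ref{lem:hard} and let $\tau$ grow. The empirical residual becomes arbitrarily small, while the true one stays above $\gamma^2/1280$ for every dataset.
\end{itemize}

\begin{remark}
The lower bounds concern the last iterate of a game that depends on $K$ and $s$. Summing \eqref{eq:energy} gives $\frac1K\sum_{k<K}\|x^k-\tilde x^k\|^2\le24M^2/(\mu s)^2$, so the averaged primal iterate always has stability $O(1/s)$. The numerical constants in this paper are large and have not been optimized. Sharpness refers to the dependence on $K$, $s$, $\Lambda$ and $D$.\hfill$\square$
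\end{remark}

\section{Conclusion and outlook}
For bounded, feasible, strongly monotone games with shared constraints, we have found the dimension-free order of the primal stability and of the residual margin of the data-driven FB scheme with a small constant step. The multipliers can store a one-sample perturbation of order $\sqrt K/s$, and they move by $O(D/K)$ per step at the end of the run. Up to a term of order $1/s$, the geometric mean of these two quantities bounds what reaches the last decision. A two-agent game shows that the resulting bound is attained.

Several questions remain open. Our analysis does not cover the whole step range $\gamma<2\mu/\kappa^2$ of \cite{ff}, or sampled constraints. The main example has dimension proportional to $s$, and we have not determined the rates in fixed dimension. Its cold variant uses a linear local term with bounded range but possibly large slope, and we have not proved that lower bound when every $g_i$ is an indicator function.

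\end{document}
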